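# The Limits of Frequency Constraints in Multi-Class Correlated Pattern Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok showed that pruning with the multi-class $\chi^2$ bound amounts to testing one minimum frequency per class. We determine how far this reduction to frequent pattern mining extends. We allow any disjunction of frequency constraints on any weighted databases over the same items. We consider all *stable* measures, that is, continuous functions of the distribution of class frequencies that vanish under independence. For each such measure and all but countably many thresholds there is a critical pruning strength. If all classes are relatively small, every lower strength is reached by polynomially many intersections of transactions. Every higher strength requires size $2^{\Omega(d)}$ on an explicit database with $d$ classes. For convex Hölder continuous measures, including information gain, exact pruning is always on the exponential side. For information gain on this database, the worst-case loss at size $M$ is $\Theta(\log(d/\log M))$ when $d^2\le M\le e^{cd}$, for a constant $c>0$. The gain ratio, which is not stable, does reduce exactly to $d$ thresholds.

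## 1 Introduction

Given examples with class labels, correlated pattern mining asks for all patterns whose correlation with the label reaches a threshold. The standard method, due to Morishita and Sese [9], bounds the correlation of all refinements of a pattern and abandons the pattern if the bound is too low. Nijssen and Kok [11] found that for $\chi^2$ on $d$ classes this test is a disjunction of $d$ minimum frequency constraints. An ordinary frequent pattern miner can therefore do the search without losing any pruning power, and its output can be reused for other queries.

Their aim was an inductive database that treats many correlation measures in this way. They noticed that their argument fails for information gain, and left the choice of thresholds for that measure open. This leaves the general question: how well can frequency constraints imitate a given correlation constraint?

We study this question in a generous model. A reduction may inspect the data, take unlimited time, and build any weighted databases over the same items. We count only their total size. The new idea is that, for a large family of measures, all useful reductions are of one kind: they intersect a bounded number of transactions, and thereby measure moments of the class frequencies. This has the following consequences.

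- For every stable measure, reductions of subexponential size are no stronger in the worst case than intersection databases of polynomial size, as the number of classes grows (Theorem 2). If a reduction only reweights the examples, it is no stronger than a single support threshold.
- No convex, Hölder continuous stable measure has exact reductions of subexponential size, at any nontrivial threshold (Theorem 3).
- For information gain we compute the critical strength of reweighting, show that pairwise intersections exceed it, and find the worst-case trade-off between size and loss for equal class sizes (Theorems 4 and 5).
- The $\chi^2$ measure escapes these bounds because of its normalization. The same normalization turns information gain into the gain ratio, which also reduces exactly (Theorem 1).

Section 2 defines the model. Section 3 treats normalized measures, Section 4 stable measures, and Section 5 information gain. Section 6 discusses earlier work, Section 7 draws a consequence for algorithms, and Section 8 concludes. The longer proofs are in the Appendix.

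## 2 Filters in ROC Space

A database $\mathcal D$ has $N$ examples. Each is a transaction (a set of items) with one of $d\ge2$ labels. Class $i$ has $n_i>0$ examples, and $p_i=n_i/N$. An itemset $x$ *covers* the examples that contain it. Its *stamp point* is $\mathbf a(x)=(a_1,\dots,a_d)$, where $a_i$ is the covered fraction of class $i$. Its *support* is $s=\sum_ip_ia_i$.

Let $\rho$ be a measure on stamp points and $\theta$ a threshold. We call $x$ *correlated* if $\rho(\mathbf a(x))\ge\theta$. The bound of Morishita and Sese is

$$u(x)=\sup\{\rho(\mathbf a'):\mathbf 0\le\mathbf a'\le\mathbf a(x)\}.$$

We call $x$ *hopeless* if $u(x)<\theta$. No superset of a hopeless itemset is correlated.

**Definition 1.** A *frequency constraint* is a nonempty list of transactions over the items of $\mathcal D$, with positive weights. It accepts $x$ if the transactions that contain $x$ have total weight at least 1. A *filter* is a disjunction of frequency constraints.

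- Its *size* is the total length of its lists.
- It has *order* $r$ if each listed transaction is an intersection of at most $r$ transactions of $\mathcal D$. Order $\infty$ means that there is no restriction.
- It is *complete* if it accepts every correlated itemset.
- It is *exact* if it is complete and accepts no hopeless itemset.

The *loss* of a complete filter is the largest value of $\theta/u(x)$ over the itemsets that it accepts. Thresholds on single classes, on unions of classes, and on nonnegative combinations of class frequencies all give filters of order 1.

All our lower bounds on filter size use one database, $\mathcal U_d$. Its examples form the set $\Omega=\{1,\dots,d\}^2$, and example $(i,j)$ has class $i$. The items are also the elements of $\Omega$, and the transaction of example $e$ is $\Omega\setminus\{e\}$. Thus $x$ covers exactly $\Omega\setminus x$.

Logarithms are natural. With $H(t)=-t\ln t-(1-t)\ln(1-t)$, information gain is

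$$\rho_{gain}(\mathbf a)=H(s)-\sum_ip_iH(a_i).$$

## 3 Normalized Measures

We first isolate the reason that $\chi^2$ has an exact filter. Put

$$\rho_\varphi(\mathbf a)=1-\frac{\sum_ip_i\varphi(a_i)}{\varphi(s)},$$

with value 0 if $s\in\{0,1\}$. For $\varphi(t)=t(1-t)$ this is $\chi^2/N$. For $\varphi=H$ it is Quinlan's gain ratio [13]. The $\chi^2$ case of the next theorem is the result of [11].

**Theorem 1.** *Let $\varphi$ be one of these two functions and let $0<\theta\le1$. Let $\theta_i\in(0,1]$ solve $f_i(\theta_i)=\theta$, where $f_i(\alpha)=1-p_i\varphi(\alpha)/\varphi(p_i\alpha)$. Then for the measure $\rho_\varphi$,*

$$u(x)\ge\theta\iff a_1\ge\theta_1\ \vee\ \dots\ \vee\ a_d\ge\theta_d.$$

*Proof.* Set $f_i(0)=0$. Then $f_i$ is the restriction of $\rho_\varphi$ to the $i$th axis. It is continuous, and $f_i(1)=1$. It is strictly increasing provided that $t\varphi'(t)/\varphi(t)$ is strictly decreasing. For $t(1-t)$ this quotient is $1-t/(1-t)$. For $H$ it is $1-1/g(t)$, where

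$$g(t)=1-t+\ln\frac1t\cdot\frac{t}{-\ln(1-t)}$$

is positive and strictly decreasing. So $\theta_i$ is well defined.

Let $0<s<1$ and $\mu=\max_if_i(a_i)\le1$. A concave function with $\varphi(0)=0$ is subadditive, so

$$\sum_ip_i\varphi(a_i)\ge(1-\mu)\sum_i\varphi(p_ia_i)\ge(1-\mu)\varphi(s).$$

Hence $\rho_\varphi(\mathbf a)\le\max_if_i(a_i)$, which is also true for $s\in\{0,1\}$. As the $f_i$ increase, $u(x)=\max_if_i(a_i)$. $\square$

Both measures give their highest score to a pattern that covers exactly one class, however small that class is. We now turn to measures on which a small fraction of the data has only a small effect.

## 4 Many Classes

The *profile* $A_x$ of an itemset is the distribution that gives mass $p_i$ to the number $a_i$. We call every distribution on $[0,1]$ a profile, and use the same letter for a random variable with that distribution. Profiles form a compact metric space under the Wasserstein distance

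$$\Delta(A,B)=\int_0^1|Q_A-Q_B|=\int_0^1|F_A-F_B|,$$

where $Q$ and $F$ denote quantile and distribution functions. This distance is also the minimum of $\mathbb E|A-B|$ over all couplings.

**Definition 2.** A *stable measure* is a continuous nonnegative function $\rho$ on profiles that vanishes on constants. We write $\omega$ for its modulus of continuity. The measure is *Hölder* if $\omega(t)\le Kt^h$ for some $K,h>0$. It is *convex* if $\rho(tA+(1-t)B)\le t\rho(A)+(1-t)\rho(B)$ for all jointly distributed $A,B$ and all $t\in[0,1]$.

Information gain, $H(\mathbb EA)-\mathbb EH(A)$, is stable, convex and Hölder. So are the variance of $A$ and the sum $\mathbb E|A-\mathbb EA|$ of the absolute weighted relative accuracies of the classes.

The counterpart of $u$ for profiles is $U(A)=\max\{\rho(A'):Q_{A'}\le Q_A\}$.

**Lemma 1.** *Let $\rho$ be stable. Then $U$ has modulus of continuity at most $\omega$, and so has $u$ for the distance $\sum_ip_i|a_i-a_i'|$. Moreover,*

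$$U(A_x)-\omega(\max_ip_i)\le u(x)\le U(A_x).$$

*Proof.* If $Q_{A'}\le Q_A$, then $\min(Q_{A'},Q_B)$ lies below $Q_B$ and is within $\Delta(A,B)$ of $Q_{A'}$. This proves the claim for $U$. Coordinatewise minima prove it for $u$.

The inequality $u(x)\le U(A_x)$ is immediate. For the other one, note that $Q_{A_x}$ is a step function with steps of lengths $p_i$. Given $Q_{A'}\le Q_{A_x}$, replace $Q_{A'}$ on each step by its infimum there. The result is the profile of a stamp point below $\mathbf a(x)$. It is within $\max_ip_i$ of $A'$, because $Q_{A'}$ has total variation at most 1. $\square$

As an example, take the variance and $\theta=\sigma(1-\sigma)$ with $\sigma$ small. Correlation implies $s\ge\sigma$. This constraint accepts the constant profile $\sigma$, for which $U=\sigma^2/4\approx\theta^2/4$. Correlation also implies $\mathbb EA^2\ge\theta$, and that constraint is much better: multiplying $A$ by an independent fair bit shows that $U(A)\ge\mathbb EA^2/4\ge\theta/4$.

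The second constraint is a frequency constraint as well. For each class $i$, list the intersections of all ordered $k$-tuples of its transactions, each with weight $p_i/n_i^k$. The weight of those that contain $x$ is $\sum_ip_ia_i^k=\mathbb EA_x^k$. More generally, for a tuple $\kappa$ of positive integers with sum $|\kappa|$, put

$$m_\kappa(A)=\prod_l\mathbb EA^{\kappa_l}.$$

By intersecting the members of several lists and multiplying their weights, we obtain $m_\kappa(A_x)$ as the weight of $x$ in a list of order $|\kappa|$ and length at most $N^{|\kappa|}$.

**Definition 3.** Let $r\in\{1,2,\dots,\infty\}$. A profile $A$ is *$r$-dominated at level $\eta$* if there is a probability measure $\Lambda$ on $\{B:U(B)\le\eta\}$ such that

$$\int m_\kappa\,d\Lambda\ge m_\kappa(A)\qquad\text{whenever }|\kappa|\le r.$$

The *critical value* $\eta_r(\theta)$ is the infimum of the levels at which some $A$ with $\rho(A)\ge\theta$ is $r$-dominated.

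The critical value is nondecreasing in $r$ and in $\theta$. It therefore equals its right limit $\eta_r(\theta^+)$ for all but countably many $\theta$. Our main result is that it separates polynomial from exponential size.

**Theorem 2.** *Let $\rho$ be stable, $0<\theta<\max\rho$ and $r\in\{1,2,\dots,\infty\}$.*

*(a) If $0\le\eta<\eta_r(\theta)$, there are $C$, $p_0>0$ and a finite $R\le r$ with the following property. Every database with $\max_ip_i\le p_0$ has a complete filter of order $R$ and size at most $CN^R$ that accepts only itemsets with $u(x)>\eta$. For $r=1$, one threshold on the support suffices.*

*(b) If $\eta>\eta_r(\theta^+)$, there is $c>0$ with the following property. For all large $d$, every complete filter for $\mathcal U_d$ of order $r$ and size at most $e^{cd}$ accepts an itemset with $u(x)<\eta$.*

*Proof.* See Appendix.

Exact filters of subexponential size would require $\eta_\infty(\theta^+)\ge\theta$. For the usual stable measures this never happens.

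**Theorem 3.** *Let $\rho$ be stable, convex and Hölder, and let $0<\theta<\max\rho$. Then $\eta_\infty(\theta^+)<\theta$. Consequently every exact filter for $\mathcal U_d$ has size $2^{\Omega(d)}$.*

*Proof.* See Appendix.

## 5 Choosing Constraints for Information Gain

In this section $\rho=\rho_{gain}$. Nijssen and Kok proposed to search for one threshold per class. With many classes every such choice is weak. A threshold on a class with $p_i\le1/2$ accepts a pattern that covers that class alone, and the bound of this pattern is only $H(p_i)$. By Theorem 2, the best subexponential choice of order 1 is, in the limit, a threshold on the total support. Its strength has a closed form.

**Theorem 4.** *Let $\theta=H(\sigma)$ with $0<\sigma<1/2$. Then*

$$\eta_1(\theta)=\eta_1(\theta^+)=\ln\bigl(1+e^{-\theta/\sigma}\bigr)<\eta_2(\theta).$$

*Proof.* Put $z(s)=\ln(1+e^{-H(s)/s})$, a strictly increasing function on $(0,1]$. Differentiation shows that $z(s)$ is the maximum of $H(y)-yH(s)/s$. The maximum is attained at $y=1/(1+e^{H(s)/s})$, and $y<s$ because $H(s)/s\ge\ln(1/s)$.

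Let $B$ have mean $s>0$. Multiplying $B$ by an independent bit with mean $y/s$ gives

$$U(B)\ge H(y)-\frac ys\,\mathbb EH(B)\ge z(s),$$

and the last inequality is strict unless $B$ is constant. If $B$ is the constant $s$, every $A\le s$ satisfies $H(A)\ge AH(s)/s$, so $U(B)=z(s)$.

Since $\rho(A)\le H(\mathbb EA)$, a profile with $\rho(A)\ge\theta$ has mean at least $\sigma$. The only one with mean $\sigma$ takes the values 0 and 1. Hence $\eta_1(\theta)=z(\sigma)$, which is continuous in $\theta$.

Suppose that $\eta_2(\theta)=z(\sigma)$. By compactness the infimum is attained by some $A$ and $\Lambda$. Every $B$ with $U(B)\le z(\sigma)$ has mean at most $\sigma$, with equality only for the constant. The first moment therefore forces $\mathbb EA=\sigma$ and concentrates $\Lambda$ on the constant $\sigma$. The second moment then requires $\sigma^2\ge\mathbb EA^2=\sigma$, which is false. $\square$

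For example, $\sigma=0.01$ gives $\theta\approx0.056$ and $\eta_1\approx0.0037$. As $d$ grows, a loss below 15 requires exponentially many reweighted copies of $\mathcal U_d$. Pairwise intersections pass the critical value of reweighting with only $O(N^2)$ transactions.

As $\theta\to0$, the loss $\theta/\eta_1(\theta)$ is asymptotic to $e\ln(1/\theta)$. The next theorem shows that arbitrary filters of subexponential size improve on this by at most a constant factor. It also allows $\theta$ to depend on $d$. We have not optimized the constants.

**Theorem 5.** *(a) Let a database have $d$ classes of equal size, and let $\theta>0$ and $1\le k\le d$. There is a complete filter of order 1, with at most $5^k+1$ constraints, whose loss is at most $6(1+\ln\lceil d/k\rceil)$. For $k=1$, one constraint suffices.*

*(b) There is $\theta_0>0$ such that, if $0<\theta\le\theta_0$ and $\ln(4M)\le\theta^2d$, every complete filter for $\mathcal U_d$ of size at most $M$ has loss at least $\ln(1/\theta)/650$.*

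*(c) There is $c>0$ such that, for large $d$ and $d^2\le M\le e^{cd}$, the least loss of a complete filter for $\mathcal U_d$ of size at most $M$ is $\Theta(\ln(d/\ln M))$ in the worst case over $\theta$.*

*Proof.* See Appendix.

## 6 Related work

Pruning with bounds on correlation goes back to Bay and Pazzani [2] and to Morishita and Sese [9]. Zimmermann and De Raedt [14] applied it to several targets. Grosskreutz, Rüping and Wrobel [6] gave tight optimistic estimates for binary and multi-class measures. Nijssen, Guns and De Raedt [10] strengthened the bound by means of constraint programming. These papers evaluate a bound during a dedicated search. Our results do not say that $u$ is hard to evaluate. They concern whether a frequent itemset miner can enforce it.

The closest work is that of Nijssen and Kok [11], from whom we take the question and the $\chi^2$ case of Theorem 1. Cheng, Yan, Han and Hsu [4] derived a minimum support from a threshold on information gain. Theorems 2 and 5 show how close that simple rule is to optimal when there are many classes. We know of no earlier lower bound for reductions of this kind.

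On $\mathcal U_d$, a filter is a monotone circuit in the covered examples: an OR of thresholds of ANDs. Håstad and Goldmann [7] proved exponential lower bounds for monotone threshold circuits of small depth that compute particular functions. Theorem 2 instead identifies the best small circuits for a whole family of approximation problems. In that respect it resembles the results of Chan, Lee, Raghavendra and Steurer [3] and of Kothari, Meka and Raghavendra [8], who compare arbitrary linear relaxations with a canonical hierarchy. The choice of the set $T_0$ in Lemma 2 is a known device, used in similar forms by Göös et al. [5] and by Alweiss et al. [1].

## 7 Consequences for Algorithms

So far we have measured the strength of pruning. For a natural class of reductions, weak pruning also leads to long run times.

Call a filter *oblivious* if it is specified from the class labels alone, by weighted lists of sets of examples. Each set stands for the intersection of its transactions. Whether such a filter accepts $x$ depends only on the cover of $x$, and acceptance is preserved when the cover grows. The filters of [11] are oblivious, as are all filters constructed in this paper.

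**Theorem 6.** *Under the assumptions of Theorem 3 there is $c>0$ such that the following holds for large $d$. Take an oblivious filter of size at most $e^{cd}$ that is complete on all databases with the examples and labels of $\mathcal U_d$. Then one of these databases has the following properties:*

- *it has at least $cN$ items, and each single item is hopeless;*
- *no itemset is correlated;*
- *the filter accepts all itemsets, and they have distinct covers.*

*Proof.* Choose $\eta$ with $\eta_\infty(\theta^+)<\eta<\theta$, and $\delta>0$ with $\eta+\omega(\delta)<\theta$. By Theorem 2(b), for small $c$ the filter accepts a cover $Z\subseteq\Omega$ whose bound is below $\eta$. By Lemma 1, adding at most $\delta N$ examples to $Z$ keeps the bound below $\theta$.

The cover $\Omega$ has bound at least $\max\rho-\omega(1/d)>\theta$. So there is a set $S$ of $\lfloor\delta N\rfloor$ examples outside $Z$. For each $e\in S$, create an item with cover $(Z\cup S)\setminus\{e\}$. A nonempty itemset $J\subseteq S$ has cover $(Z\cup S)\setminus J$, so it is accepted and hopeless. The empty itemset is accepted and has $\rho=0$. Finally, take $c\le\delta/2$. $\square$

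On this database the method of Morishita and Sese stops after the single items. A miner that uses the filter lists $2^{\Omega(N)}$ itemsets, even if it lists only closed ones.

## 8 Conclusions

We showed that the reduction of $\chi^2$ mining to frequent pattern mining extends to the gain ratio. It does not extend, at subexponential size, to any stable measure that is convex and Hölder. For stable measures and many classes, the best that subexponential filters achieve in the worst case is already achieved by intersecting boundedly many transactions.

The lower bounds are asymptotic in $d$, and they assume that a reduction keeps the items and does not re-encode patterns. The constants in Theorem 2(a) come from compactness and are not explicit. It remains open to compute $\eta_r$ for information gain when $r\ge2$, and to test filters of low order on real data.

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.
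2. S. D. Bay and M. J. Pazzani. Detecting group differences: Mining contrast sets. *Data Mining and Knowledge Discovery*, 5:213–246, 2001.
3. S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.
4. H. Cheng, X. Yan, J. Han, and C.-W. Hsu. Discriminative frequent pattern analysis for effective classification. In *Proceedings of ICDE*, 2007.
5. M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869, 2016.
6. H. Grosskreutz, S. Rüping, and S. Wrobel. Tight optimistic estimates for fast subgroup discovery. In *Proceedings of ECML PKDD*, 2008.
7. J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1:113–129, 1991.
8. P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.
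9. S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. In *Proceedings of PODS*, pages 226–236, 2000.
10. S. Nijssen, T. Guns, and L. De Raedt. Correlated itemset mining in ROC space: A constraint programming approach. In *Proceedings of KDD*, 2009.
11. S. Nijssen and J. N. Kok. Multi-class correlated pattern mining. In *Knowledge Discovery in Inductive Databases (KDID 2005)*, volume 3933 of *Lecture Notes in Computer Science*, 2006.
12. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
13. J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.
14. A. Zimmermann and L. De Raedt. Cluster-grouping: From subgroup discovery to clustering. In *Proceedings of ECML*, pages 575–577, 2004.

## A Proofs

In $\mathcal U_d$ we identify an itemset $x$ with its cover $Z=\Omega\setminus x$. A transaction $t$ contains $x$ exactly when the *term* $T=\Omega\setminus t$ is a subset of $Z$. A frequency constraint thus reads

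$$\sum_Tw_T\,[T\subseteq Z]\ge1,$$

and order $r$ means that $|T|\le r$ for all terms.

The following lemma transfers acceptance from one random cover to another.

**Lemma 2.** *Let $Z$ and $Y$ be random subsets of $\Omega$, where the intersections of $Z$ with the classes are independent. Suppose that a filter of order $r$ and size at most $M$ accepts $Z$ with probability at least $3/4$. Let $\gamma>0$ and $\ell=\ln(4M)/\ln(1+\gamma)$, and let $\mathcal H$ be a family of subsets of $\Omega$. Assume that*

1. *$\Pr(T\subseteq Y)\ge(1+\gamma)^{2|T|}\Pr(T\subseteq Z)$ whenever $|T|\le r$;*
2. *$\Pr(Y\cup W\in\mathcal H\mid T\subseteq Y)\ge1/(1+\gamma)$ whenever $|T|\le\ell$, $\Pr(T\subseteq Y)>0$, and $W$ is a union of at most $\ell$ classes.*

*Then the filter accepts a member of $\mathcal H$.*

*Proof.* By assumption 1, a term with more than $\ell$ elements lies in $Z$ with probability at most $1/(4M)$. Delete all such terms. The remaining filter still accepts $Z$ with probability at least $1/2$. It has at most $M$ constraints. So one of them, say $P(Z)\ge1$, holds on an event $F$ with $\Pr(F)\ge1/(2M)$.

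Among the sets $T_0$ with $\Pr(T_0\subseteq Z)>0$, choose one that maximizes

$$\Pr(F\mid T_0\subseteq Z)\,(1+\gamma)^{-|T_0|}.$$

Comparison with the empty set gives $(1+\gamma)^{|T_0|}\le2M$, so $|T_0|\le\ell$. Let $W$ be the union of the classes that meet $T_0$, and let $F_0=F\cap\{T_0\subseteq Z\}$.

If $T_1$ is disjoint from $W$ and $\Pr(T_1\subseteq Z)>0$, independence and maximality give

$$\Pr(T_1\subseteq Z\mid F_0)=\frac{\Pr(F\mid T_0\cup T_1\subseteq Z)}{\Pr(F\mid T_0\subseteq Z)}\,\Pr(T_1\subseteq Z)\le(1+\gamma)^{|T_1|}\Pr(T_1\subseteq Z).\tag{1}$$

Let $G$ be the event $Y\cup W\in\mathcal H$. It has positive probability, by assumption 2 with $T=\emptyset$. We claim that every term $T$ of $P$ satisfies

$$\Pr(T\subseteq Y\cup W\mid G)\ge\Pr(T\subseteq Z\mid F_0).\tag{2}$$

Put $T_1=T\setminus W$. If $T_1$ is empty, the left side is 1. If $\Pr(T_1\subseteq Z)=0$, the right side is 0. Otherwise assumptions 2 and 1 show that the left side is at least

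$$\Pr(\{T_1\subseteq Y\}\cap G)\ge(1+\gamma)^{2|T_1|-1}\Pr(T_1\subseteq Z).$$

Since $2|T_1|-1\ge|T_1|$, (2) follows from (1).

Summing (2) with the weights $w_T$ gives

$$\mathbb E[P(Y\cup W)\mid G]\ge\mathbb E[P(Z)\mid F_0]\ge1.$$

Hence $P\ge1$ on some member of $\mathcal H$. Restoring the deleted terms preserves acceptance. $\square$

*Proof. (Theorem 2)* (a) Choose $\eta'$ with $\eta<\eta'<\eta_r(\theta)$. The set $\mathcal K=\{B:U(B)\le\eta'\}$ is compact and contains the constant 0.

Fix $A$ with $\rho(A)\ge\theta$. No probability measure on $\mathcal K$ satisfies all the inequalities of Definition 3. These measures form a weakly compact set, and each inequality defines a closed subset. So a finite set $I$ of tuples $\kappa$, all with $|\kappa|\le r$, already gives an infeasible system.

The compact convex set of vectors $(\int m_\kappa\,d\Lambda)_{\kappa\in I}$ is then disjoint from the orthant $\{y:y_\kappa\ge m_\kappa(A)\text{ for all }\kappa\in I\}$. Separate them strictly by a linear functional. It is bounded below on the orthant, so its coefficients $c_\kappa$ are nonnegative. With $P_A=\sum_{\kappa\in I}c_\kappa m_\kappa$ we obtain a number $\tau_A$ such that

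$$P_A(A)>\tau_A>\max_{\mathcal K}P_A\ge0.$$

The open sets $\{P_A>\tau_A\}$ cover the compact set $\{\rho\ge\theta\}$. Take a finite subcover. By the construction in Section 4, each of the corresponding conditions $P_A(A_x)/\tau_A\ge1$ is a frequency constraint. Their disjunction is a complete filter of some finite order $R\le r$ and of size at most $CN^R$. The constants $R$ and $C$ do not depend on the database.

An accepted itemset has $U(A_x)>\eta'$. By Lemma 1 it has $u(x)>\eta$, provided that $\omega(p_0)\le\eta'-\eta$. If $r=1$, all the constraints are thresholds on $\mathbb EA_x=s$, and only the lowest is needed.

(b) There are a profile $A$ with $\rho(A)>\theta$, a level $\eta_0<\eta$, and a measure $\Lambda$ that $r$-dominates $A$ at level $\eta_0$. Choose $\gamma>0$ so small that $A_0=A/(1+\gamma)^2$ has $\rho(A_0)>\theta$.

To *sample a cover from a profile $B$*, draw $\alpha_1,\dots,\alpha_d$ independently from $B$. Then include each example of class $i$ independently with probability $\alpha_i$. Let $\hat B$ be the profile of this cover. Each class frequency differs from its $\alpha_i$ by at most $1/(2\sqrt d)$ in expectation. At each point, the empirical distribution function of the $\alpha_i$ differs from $F_B$ by at most the same amount in expectation. Therefore

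$$\mathbb E\,\Delta(\hat B,B)\le1/\sqrt d.\tag{3}$$

Sample $Z$ from $A_0$. By (3), for large $d$ it is correlated, and hence accepted, with probability at least $3/4$. To obtain $Y$, draw $B$ from $\Lambda$ and sample a cover from $B$.

Let $T$ be nonempty with $|T|\le r$, and let $\kappa$ list the sizes of its nonempty intersections with the classes. Then

$$\Pr(T\subseteq Y)=\int m_\kappa\,d\Lambda\ge m_\kappa(A)=(1+\gamma)^{2|T|}\Pr(T\subseteq Z).$$

This is assumption 1 of Lemma 2.

Let $\mathcal H$ consist of the covers with $u<\eta$, and choose $\delta>0$ with $\omega(\delta)<\eta-\eta_0$. Take $T$ and $W$ as in assumption 2, and condition on $B$ and on $T\subseteq Y$. The classes that do not meet $T$ keep their joint distribution. So $Y\cup W$ can be coupled with an unconditioned sample from $B$ in such a way that the two differ in at most $2\ell$ classes.

By (3) and Markov's inequality, the profile of $Y\cup W$ is farther than $\delta$ from $B$ with probability at most

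$$\frac1\delta\Bigl(\frac1{\sqrt d}+\frac{2\ell}d\Bigr).$$

For $M=e^{cd}$, with $c$ small and $d$ large, this is at most $\gamma/(1+\gamma)$, uniformly in $B$. When the distance is at most $\delta$, Lemma 1 gives $u\le\eta_0+\omega(\delta)<\eta$. Thus assumption 2 holds, and Lemma 2 completes the proof. $\square$

*Proof. (Theorem 3)* On constant profiles, $U$ increases continuously from $U(0)=0$ to $U(1)=\max\rho$. Choose $\beta\in(0,1)$ with $U(\beta)=\theta$, and a profile $A\le\beta$ with $\rho(A)=\theta$. As $\rho$ vanishes on constants, $\mathbb EA=(1-\delta)\beta$ for some $\delta>0$.

Convexity and $\rho(0)=0$ give $\rho(vA')\le v\rho(A')$ for all $A'$ and all $v\in[0,1]$. Hence $U((1-t)\beta)\le(1-t)\theta$. The quantity $K\beta^{h\delta/t}$ is $o(t)$ as $t\to0$, so we can fix $t\in(0,1)$ with

$$U((1-t)\beta)+K\beta^{h\delta/t}<\theta.$$

By continuity this inequality remains true when $\beta$ is replaced by $b=\lambda\beta<1$, for some $\lambda>1$. The profile $\lambda A$ satisfies

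$$\rho(\lambda A)\ge\lambda\theta>\theta,\qquad\mathbb E(\lambda A)^k\le(1-\delta)b^k\quad\text{for all }k\ge1.$$

Let $B$ equal 1 with probability $\zeta=b^{\delta/t}$, and $(1-t)b$ otherwise.

- For $k\le\delta/t$ we have $\mathbb EB^k\ge(1-t)^kb^k\ge(1-\delta)b^k$.
- For $k>\delta/t$ we have $\mathbb EB^k\ge\zeta\ge b^k$.

Thus $m_\kappa(B)\ge m_\kappa(\lambda A)$ for every $\kappa$. The profile $B$ is within distance $\zeta$ of the constant $(1-t)b$, so Lemma 1 gives

$$\eta_\infty(\theta^+)\le U(B)\le U((1-t)b)+K\zeta^h<\theta.$$

The bound on exact filters is Theorem 2(b) with $r=\infty$ and $\eta=\theta$. $\square$

*Proof. (Theorem 5)* Put $\operatorname{Ent}(\mathbf a)=\frac1d\sum_ia_i\ln(a_i/s)$. This function is nonnegative, convex and positively homogeneous. We have $\rho_{gain}(\mathbf a)=\operatorname{Ent}(\mathbf a)+\operatorname{Ent}(\mathbf 1-\mathbf a)$, and the last term is at most $(1-s)\ln\frac1{1-s}\le s$. If at most a fraction $q$ of the $a_i$ are nonzero, Jensen's inequality gives the first step of

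$$s\ln\frac1q\le\operatorname{Ent}(\mathbf a)\le\rho_{gain}(\mathbf a)\le\operatorname{Ent}(\mathbf a)+s.\tag{4}$$

(a) Split the classes into $k$ nonempty groups of size at most $g=\lceil d/k\rceil$. Let $\mathbf b$ arise from $\mathbf a$ by averaging within each group. Since $a_i\le gb_i$, we have $\operatorname{Ent}(\mathbf a)\le\operatorname{Ent}(\mathbf b)+s\ln g$. By (4), a correlated itemset satisfies

$$s\ge\frac{\theta}{2(1+\ln g)}\qquad\text{or}\qquad\operatorname{Ent}(\mathbf b)\ge\frac\theta2.$$

Take the first alternative as a constraint. To bound its loss, keep the $\lfloor d/2\rfloor$ largest coordinates of $\mathbf a$ and set the others to zero. The kept coordinates form a fraction $q\in[1/3,1/2]$ and carry support at least $qs$. By (4), $u(x)\ge qs\ln(1/q)\ge s/3$, so the loss is at most $6(1+\ln g)$. If $k=1$, the second alternative cannot occur.

For $k\ge2$, consider the $k$-dimensional space of vectors that are constant on groups. On it, define

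$$\|\mathbf b\|=\max_{\mathbf v}\operatorname{Ent}(v_1|b_1|,\dots,v_d|b_d|),$$

where $\mathbf v\in[0,1]^d$ is also constant on groups. This function is homogeneous, and it is convex and monotone in $|\mathbf b|$. It is positive for $\mathbf b\ne\mathbf 0$, by (4) applied to a single group. So it is a norm that is invariant under sign changes. Averaging within groups does not increase $\operatorname{Ent}$, so $u(x)\ge\|\mathbf b\|$.

The unit ball of a $k$-dimensional normed space has a $1/2$-net of at most $5^k$ points [12]. Take such a net in the dual ball and replace all coefficients by their absolute values. We obtain nonnegative functionals $w$ with

$$\|\mathbf b\|/2\le\max_ww(\mathbf b)\le\|\mathbf b\|\qquad\text{for }\mathbf b\ge\mathbf 0.$$

The constraints $w(\mathbf b)\ge\theta/4$ have order 1 and cover the second alternative. They accept only itemsets with $u(x)\ge\theta/4$.

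(b) Put $L=\ln(1/\theta)$, $q=8\theta$ and $\alpha=1/L$. All estimates below hold for sufficiently small $\theta$. Note that $d\ge\theta^{-2}$. We apply Lemma 2 with $\gamma=1$ and $r=\infty$, so that $\ell\le2\theta^2d$.

To form $Z$, activate each class independently with probability $q$. Include each example of an active class independently with probability $\alpha$. By Chebyshev's inequality, the fraction of active classes exceeds $2q$ with probability at most $1/(qd)\le\theta/8$. Likewise, the support is below $q\alpha/2$ with probability at most $4/(q\alpha d)\le L\theta/2$. So by (4), with probability at least $3/4$ the gain is at least

$$\frac{4\theta}L\,(L-\ln16)\ge\theta,$$

and $Z$ is accepted.

To form $Y$, include each whole class with probability $\zeta=16q\alpha^2$, and each single example with probability $\tau=4q\alpha$, all independently. A given set of $j\ge1$ examples of one class lies in $Z$ with probability $q\alpha^j$. It lies in $Y$ with probability at least $q(4\alpha)^j$: use $\tau$ if $j=1$, and use $\zeta$ and $4\alpha\le1$ if $j\ge2$. Multiplying over the classes gives assumption 1.

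Write $D(a\|\tau)$ for the binary relative entropy. The gain of a point $\mathbf a'$ is the minimum over $y$ of $\frac1d\sum_iD(a_i'\|y)$. As $D(\cdot\|\tau)$ is convex and nonnegative,

$$u(x)\le D(0\|\tau)+\frac1d\sum_iD(a_i\|\tau).\tag{5}$$

We use the bounds

$$D(0\|\tau)\le2\tau,\qquad D(a\|\tau)\le\ln\frac1\tau\le2L,\qquad D(a\|\tau)\le\frac{(a-\tau)^2}{\tau(1-\tau)}.$$

Consider $Y\cup W$ given $T\subseteq Y$. At most $2\ell$ classes meet $T\cup W$. Each other class is either included as a whole, with probability $\zeta$, or has a binomial count with parameters $d$ and $\tau$. Its expected value of $D(a_i\|\tau)$ is therefore at most $2L\zeta+1/d$. By (5), the conditional expectation of $u$ is at most

$$2\tau+2L\zeta+\frac1d+\frac{4L\ell}d\le\frac{320\,\theta}L+\theta^2+8L\theta^2\le\frac{325\,\theta}L.$$

By Markov's inequality, assumption 2 holds for $\mathcal H=\{u\le650\,\theta/L\}$. Lemma 2 now gives (b).

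(c) The lower bound is (b) with $\theta=\sqrt{\ln(4M)/d}$, which is at most $\theta_0$ for small $c$ and large $d$. For the upper bound use (a), in which each constraint lists at most $d^2$ transactions. If $M\le d^5$, take $k=1$. The loss is then $O(\ln d)=O(\ln(d/\ln M))$. If $M>d^5$, take $k=\lfloor\frac12\log_5M\rfloor$. The size is then at most $(\sqrt M+1)d^2\le M$, and the loss is $O(\ln(d/\ln M))$. $\square$
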